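# Certificates of non-extremality over integer partition polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of $n$ fails to be a vertex of the integer partition polytope exactly when, for some $k$, the parts of $k$ copies of it can be regrouped into $k$ other partitions of $n$. We show that the number of copies needed in the worst case is $n^{(1/3+o(1))\log_2 n}$. We also show that the number of distinct partitions needed in the worst case is $\log_2 n-O(\log\log n)$, and prove Shlyk's conjecture that every convexity index occurs for all large $n$.

*Keywords:* Integer partitions, integer partition polytope, vertex, convexity index, Frobenius problem

## 1. Introduction

We record a partition of $n$ by the multiplicities of its parts, so that the partitions form the set $T_n:=\{x\in\mathbb Z^n_+:\sum_k kx_k=n\}$. The vertices of the polytope $P_n:=\mathrm{conv}(T_n)$ are the *extreme* partitions. Every other partition $x$ has a *certificate*, that is, a representation as a convex combination, with positive weights, of partitions different from $x$.

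Onn and Shlyk [6] showed that extremality can be decided in polynomial time by linear programming. They suggested looking for a combinatorial characterization of extreme partitions, and noted that only certificates with two points are understood.

There is a natural combinatorial test. Pool the parts of $k$ copies of $x$ and try to regroup them into $k$ partitions of $n$ different from $x$. For $k=2$ this succeeds exactly when two different submultisets of the parts have equal sums [7]. The partition $3+3+4+5$ of $15$ needs three copies, which regroup into
$$3+3+3+3+3,\qquad 3+4+4+4,\qquad 5+5+5.$$
Since the weights of a certificate can be taken rational, $x$ is non-extreme if and only if the test succeeds for some $k$. Let $\kappa(x)$ be the least such $k$. Equivalently, it is the least common denominator that the weights of a certificate can have. Let $\kappa(n)$ be its maximum over the non-extreme $x\in T_n$.

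How large is $\kappa(n)$, that is, how many copies must be tried before a partition can be declared extreme? The question parallels that of trade robustness for weighted voting games [10], but it does not seem to have been asked for partitions. The answer is superpolynomial, and we determine the constant in the exponent. All logarithms are to base 2.

**Theorem 1.1.** As $n\to\infty$, we have $\kappa(n)=n^{(1/3+o(1))\log n}$.

The other measure of a certificate is its number of points. The minimum $\xi(x)$ of this number is Shlyk's *convexity index*. He conjectured in [8] that every index occurs for all large $n$. His computations [9] show that the indices $2,3,4,5$ first occur at $n=4,15,36,80$, and he asks for the first occurrence in general. No larger index is reported there. We prove the conjecture and locate the first occurrence of index $r$ within a factor $O(r)$.

**Theorem 1.2.** Let $r\ge2$. Every $n\ge 28(r+1)2^r$ has a partition of convexity index $r$, and no $n<2^r-1$ has one. Hence the largest index in $T_n$ is $\log n-O(\log\log n)$.

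The nonexistence statement follows from two observations in [9], one of which has its origin in Gomory's work [4]. The construction is the new part.

Our proofs borrow several classical tools: aggregation of equations [5], the Erdős–Graham bound for the Frobenius problem [1], the fixed point argument for market-clearing prices [2], and the neighborliness of cyclic polytopes [3].

Section 2 proves Theorem 1.2. Sections 3 and 4 prove the upper and lower bounds of Theorem 1.1, and Section 5 contains remarks.

## 2. Partitions of every convexity index

We often use the following *carrying principle*. Let $1=g_1<g_2<\dots<g_r$, each dividing the next. Among the ways of writing an integer as a sum of these numbers, the greedy one is the only one with the fewest terms. Indeed, any other allows a carry, which replaces $g_{i+1}/g_i$ terms by one.

A *system* consists of a nonnegative integer matrix $A$ and a nonnegative integer vector $z^0$, its *center*. Its *solutions* are the nonnegative integer vectors $z$ with $Az=d:=Az^0$, and its *size* is $\sum_i\log(d_i+1)$. Certificates of the center are defined as above, with solutions in place of partitions.

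**Lemma 2.1.** Consider a system of size $\sigma$ whose center is not the midpoint of two other solutions. For every $n\ge2^{\sigma+1}$ there is $x\in T_n$ whose certificates correspond bijectively, with the same weights, to those of the center.

**Proof.** The points of a certificate vanish wherever $z^0$ does. So we may delete those columns, and then the zero rows. Now $A_{ij}\le d_i$. The columns $A_j$ are nonzero and distinct, since otherwise $z^0\pm e_j$ or $z^0\pm(e_j-e_k)$ would be solutions.

Put $g_i:=\prod_{k<i}(d_k+1)$. The numbers $g^TA_j$ are distinct positive integers, at most $g^Td=2^\sigma-1$. Let $x$ consist of $z^0_j$ copies of $g^TA_j$ for each $j$, and one copy of $n-g^Td>n/2$. Every certificate of $z^0$ gives one of $x$.

Conversely, the partitions in a certificate of $x$ use only parts of $x$. Each contains the large part at most once, hence exactly once. Its other multiplicities $z$ therefore satisfy $g^TAz=g^Td$. By the carrying principle, the coordinate sum of $Az$ is at least that of $d$, with equality only if $Az=d$. The weighted mean of the vectors $Az$ is $d$, so they all equal $d$. $\square$

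Our basic building block is the *switch*
$$u_1+u_2+u_3=3,\qquad u_1+2u_3+3u_4=6. \tag{1}$$
Its solutions are $(1,1,1,1)$, where we call it *off*, and $(3,0,0,1)$, $(0,3,0,2)$, $(0,0,3,0)$, where we call it *on*. The first solution is the average of the other three.

**Lemma 2.2.** For every $m\ge0$ there is a system of size $\log(28(m+4)2^{m+2})$ whose center has exactly one certificate. This certificate has $m+3$ points.

**Proof.** Add to (1) the variables $y_0,\dots,y_m,s$ and the equations
$$u_1+s+\sum_{j=0}^m y_j=m+3,\qquad u_1+u_2+(2^{m+1}-2)u_4+\sum_{j=0}^m2^jy_j=2^{m+2}-1.$$
The center is the all-ones vector $\mathbf 1$. The carrying principle gives the complete list of solutions.

| $u$ | $\sum 2^jy_j$ | $s+\sum y_j$ | $(y;s)$ |
|---|---|---|---|
| $(1,1,1,1)$ | $2^{m+1}-1$ | $m+2$ | $(\mathbf 1;1)$, and $(\mathbf 1+2e_{j-1}-e_j;0)$ for $1\le j\le m$ |
| $(3,0,0,1)$ | $2^{m+1}-2$ | $m$ | $(\mathbf 1-e_0;0)$ |
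| $(0,3,0,2)$ | $0$ | $m+3$ | $(0;m+3)$ |
| $(0,0,3,0)$ | $2^{m+2}-1$ | $m+3$ | $(\mathbf 1+2e_m;0)$ |

Since $\sum_{j=1}^m(2e_{j-1}-e_j)=\mathbf 1+e_0-2e_m$, the center is the average of the other $m+3$ solutions. In any certificate, the $u$ coordinates force the last three solutions to have a common weight. This weight determines the others, because the vectors $2e_{j-1}-e_j$ are linearly independent. So the certificate is unique. $\square$

**Theorem 1.2.** Let $r\ge2$. Every $n\ge 28(r+1)2^r$ has a partition of convexity index $r$, and no $n<2^r-1$ has one. Hence the largest index in $T_n$ is $\log n-O(\log\log n)$.

**Proof.** A partition containing the parts $1,1,2$ has index 2, and all partitions of $n\le2$ are extreme. For $r\ge3$, existence follows from Lemmas 2.1 and 2.2 with $m=r-3$.

For nonexistence we argue as in [9]. Let $x$ have index $r\ge 3$ and $m$ distinct parts. Two different subsets of these parts cannot have equal sums, since otherwise $x\pm g\in T_n$ for the difference $g$ of their indicator vectors. So $2^m\le n+1$. The partitions using only these parts lie in an affine space of dimension $m-1$, so $r\le m$ by Carathéodory's theorem. $\square$

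## 3. Finding a certificate with a small denominator

Fix a non-extreme $x\in T_n$ with $\kappa(x)>2$, and let $a_1,\dots,a_m$ be its distinct parts. As above, their subset sums are distinct, and $m\le\ell:=\log(n+1)$. We work in $T:=\{y\in\mathbb Z^m_+:a^Ty=n\}$. The plan is to find a certificate whose points lie close to a subspace of small dimension, and then apply Cramer's rule.

A *level* is a number $L=2^{i\sqrt\ell}$, where $1\le i\le\lceil\sqrt\ell\,\rceil$, which is at least the smallest part. Let $q\le\sqrt\ell+1$ be the number of levels, and put
$$N(L,j):=4m^2L^2\,2^{-j}.$$

**Lemma 3.1.** Let $J$ be a set of $j\ge1$ parts, each at most $L$. Then $N(L,j)\ge 2mL$, and every multiple of $\gcd J$ that is at least $N(L,j)$ is a nonnegative integer combination of $J$.

**Proof.** The $2^j$ subset sums lie in $[0,mL]$, so $2^j\le 2mL$. This gives the first claim. The second is trivial for $j=1$. Erdős and Graham [1] proved that if $k\ge2$ distinct positive integers have gcd 1 and are at most $t$, then every integer that is at least $2t^2/k$ is a nonnegative integer combination of them. Apply this to the $2^j-1\ge2^{j-1}$ nonzero subset sums of $J$, divided by $\gcd J$. $\square$

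A vector of *prices* $\rho\in\mathbb R^m$ gives $y$ the cost $c_\rho(y):=\sum_t\rho_ta_ty_t$. For each level $L$, define $v_L(\rho)\in\mathbb R^m$ by
$$v_L(\rho)_t:=\frac{e^{-\rho_t}}{a_t\sum_{s:\,a_s\le L}e^{-\rho_s}}\quad\text{if }a_t\le L,$$
and $v_L(\rho)_t:=0$ otherwise. Thus $a^Tv_L(\rho)=1$. For $\delta\ge0$, let $N_t(\rho,\delta)$ be the minimum of $n$ and the numbers
$$2N\big(L,\ |\{s:a_s\le L,\ \rho_s\le\rho_t+\delta\}|\big)$$
over the levels $L\ge a_t$. By Lemma 3.1, $N_t(\rho,\delta)\ge a_t$.

**Lemma 3.2.** Let $D:=m^2qn^2$. For all $\rho\in\mathbb R^m$ and $y\in T$ there are $y'\in T$ and numbers $0\le w_L\le mn$ such that $c_\rho(y')\le c_\rho(y)+D$ and
$$\Big|y'_t-\sum_Lw_Lv_L(\rho)_t\Big|\le \frac{N_t(\rho,1)}{a_t}+mq\qquad\text{for all }t.$$

**Proof.** Sort the parts by price, and cut the list into *clusters* wherever consecutive prices differ by more than $n$. We modify $y$ in steps, marking each copy of a part as active or frozen. Initially all copies are active.

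Treat the clusters from the most expensive to the cheapest. For a cluster $C$, consider the levels $L$ for which $C$ contains a part not exceeding $L$. For each, let $J$ be the set of parts not exceeding $L$ that lie in $C$ or in a cheaper cluster, and let $N:=N(L,|J|)$. Go through these levels in order of nonincreasing $N$, performing the following step.

Let $W$ be the sum of the active copies of parts in $C\cap J$. If $W\le2N$, do nothing. Otherwise remove these copies, and insert $\lfloor (W-N)v_L(\rho)_t\rfloor$ frozen copies of $a_t$ for each $t$. Only parts of $J$ are inserted, since $v_L(\rho)_t<e^{-n}$ in more expensive clusters. The amount still missing is a multiple of $\gcd J$ between $N$ and $N+mL\le2N$. By Lemma 3.1 we can supply it with parts of $J$, which we mark active.

After this step, the active copies of parts in $C\cap J$ sum to at most $2N$. The last step that can affect a part $a_t\in C$ is the step of $C$ with the smallest $N$ among the levels $L\ge a_t$. For each such level, $J$ contains every $a_s\le L$ with $\rho_s\le\rho_t+1$. Hence the active copies of $a_t$ finally sum to at most $N_t(\rho,1)$.

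There are at most $mq$ steps. Let $w_L$ be the sum of the numbers $W-N$ used at level $L$. The frozen multiplicities then differ from the coordinates of $\sum w_Lv_L(\rho)$ by at most $mq$. Finally, in each step an inserted price exceeds a removed price by at most $mn$, so the step raises the cost by at most $mn^2$. $\square$

**Lemma 3.3.** There are prices $\rho^*$, a subspace $V$ of dimension at most $q+1$, and a certificate of $x$ each of whose points has the form $p+e$, where $p\in V$ and
$$|e_t|\le H_t:=N_t(\rho^*,0)/a_t+mq+1\qquad\text{for all }t.$$

**Proof.** Let $F$ be the face of $\mathrm{conv}(T)$ with $x$ in its relative interior, and let $E\ne\{0\}$ be the linear space parallel to $F$. Fix $y^*\in (T\cap F)\setminus\{x\}$. Choose $\pi_F$ such that $\pi_F^T(y-x)$ is zero on $T\cap F$ and at least 1 on $T\setminus F$. Choose $\varepsilon>0$ such that
$$\min_{y\in T\cap F}\pi^T(y-x)\le-\varepsilon\|\pi\|\qquad\text{for all }\pi\in E.$$
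Let $\mathcal B\subset E$ be the closed ball of radius $R:=(D+1)/\varepsilon$ about 0, and fix $M>D+R\,\mathrm{diam}(T)$.

For $\pi\in\mathcal B$, put $\rho(\pi)_t:=(\pi+M\pi_F)_t/a_t$. Apply Lemma 3.2 with these prices to a minimizer of $\pi$ over $T\cap F$, and call the result $y(\pi)$. The choice of $M$ forces $y(\pi)\in F$, and hence
$$\pi^T(y(\pi)-x)\le D-\varepsilon\|\pi\|. \tag{2}$$
If $y(\pi)=x$, replace it by $y^*$. By (2), this does not happen near the boundary of $\mathcal B$.

Cover $\mathcal B$ by finitely many open balls of radius $\eta$ with centers $\pi^i\in\mathcal B$. Take a subordinate partition of unity $(\varphi_i)$, and put
$$f(\pi):=\sum_i\varphi_i(\pi)\,(y(\pi^i)-x)\in E.$$
For small $\eta$, (2) gives $\pi^Tf(\pi)<0$ on the boundary of $\mathcal B$. So $f$ has a zero $\pi^*$. Otherwise Brouwer's theorem would give a fixed point of $Rf/\|f\|$, which would be a boundary point with $\pi^Tf(\pi)>0$.

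Thus $x$ has a certificate consisting of points $y(\pi^i)$ with $\|\pi^i-\pi^*\|<\eta$. Put $\rho^*:=\rho(\pi^*)$, and let $V$ be spanned by $y^*$ and the vectors $v_L(\rho^*)$. By uniform continuity, $\eta$ can be fixed in advance so small that, for these $i$,
$$\|\rho(\pi^i)-\rho^*\|_\infty\le\tfrac12,\qquad \|v_L(\rho(\pi^i))-v_L(\rho^*)\|_\infty\le\frac1{mnq}.$$
The first inequality gives $N_t(\rho(\pi^i),1)\le N_t(\rho^*,0)$. The claim follows from the second inequality and Lemma 3.2. $\square$

**Lemma 3.4.** For every $\rho$ we have $\sum_t\log(N_t(\rho,0)/a_t)\le\ell^2/3+O(\ell^{3/2})$.

**Proof.** Let $\alpha_1\le\dots\le\alpha_m$ be the numbers $\log a_t$, and let $\nu_1\le\dots\le\nu_m\le\ell$ be the numbers $\log N_t(\rho,0)$, sorted separately. We must bound the sum of the numbers $k_i:=\nu_i-\alpha_i$.

For $i\le j$, at least $j-i+1$ parts satisfy both $\log a_t\le\alpha_j$ and $\log N_t(\rho,0)\ge\nu_i$. Apply the definition of $N_t$ to the most expensive of them, using the smallest level $L\ge2^{\alpha_j}$. This yields
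$$\nu_i\le2\alpha_j-(j-i)+O(\sqrt\ell). \tag{3}$$

Let $h:=\lceil\ell/3\rceil$ and $i\le\min(h,m)$. If $i+h\le m$, averaging (3) for $j=i$ and $j=i+h$ gives
$$k_i+k_{i+h}\le\nu_{i+h}-h/2+O(\sqrt\ell)\le5\ell/6+O(\sqrt\ell).$$
If $i+h>m$, then (3) with $j=i$ gives $k_i\le\ell/2+O(\sqrt\ell)$. So the indices up to $2h$ contribute at most $5\ell^2/18+O(\ell^{3/2})$.

Distinctness of subset sums gives $\alpha_j\ge j-O(\log\ell)$, so $k_j\le\ell-j+O(\log\ell)$. The indices $j>2h$ therefore contribute at most $\ell^2/18+O(\ell\log\ell)$. $\square$

**Proposition 3.5.** We have $\log\kappa(n)\le\frac13\log^2n+O(\log^{3/2}n)$.

**Proof.** By Carathéodory's theorem we may assume that the points in Lemma 3.3 are affinely independent. They lie on $a^Ty=n$, so they are linearly independent. Let $\Delta$ be a nonzero maximal minor of the matrix having them as columns. By Cramer's rule, $|\Delta|$ is a common denominator of the weights, so $\kappa(x)\le|\Delta|$.

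Write each column as $p+e$, and note that $|p_t|\le n+H_t\le2nH_t$. Expand $\Delta$ by multilinearity. The terms with more than $q+1$ columns from $V$ vanish, so
$$|\Delta|\le2^m\,m!\,(2n)^{q+1}\prod_tH_t.$$
Since $\log H_t\le\log(N_t(\rho^*,0)/a_t)+O(\log\ell)$, Lemma 3.4 completes the proof. $\square$

## 4. Partitions that need many copies

We construct a partition containing certain parts $a_t$ once each, such that in any certificate the multiplicity of $a_t$ is always $0$ or a prescribed number $K_t$. The number of copies is then a multiple of every $K_t$. We first choose the $a_t$ and $K_t$. We then enforce these multiplicities by an auxiliary system of negligible size.

Fix an integer $h\ge2$ and put $B:=6h$. Let $b=\tau^2$ be a square, sufficiently large in terms of $h$. Let $M$ be the least power of 2 exceeding $b$, and let $R:=M2^b$. Define
$$Q_1:=R^{2h+2}+1,\qquad Q_2:=Q_1+2,\qquad Q_{i+1}:=p_iQ_i+RQ_{i-1}\quad(2\le i\le B),$$
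where $p_i:=1$ for $i<4h$ and $p_i:=BR+1$ otherwise. The $Q_i$ are odd and increasing, and consecutive ones are coprime. Moreover $Q_{i+1}\le(B+2)RQ_i$, and
$$\log Q_i=\big(\max(2h+i/2,\ i)+O(1)\big)\,b \tag{4}$$
with an absolute implied constant.

**Lemma 4.1.** If $\sum_{i=1}^B\delta_iQ_i=0$ with integers $|\delta_i|<R$, then all $\delta_i$ are zero.

**Proof.** For $i>4h$ we have $Q_i>R\sum_{l<i}Q_l$, so $\delta_i=0$ for these $i$.

Let $\alpha+\beta\theta$ be the remainder of $f(\theta):=\sum_{i\le4h}\delta_i\theta^{i-1}$ modulo $\theta^2-\theta-R$. The recurrence gives $\alpha Q_1+\beta Q_2=0$, so $Q_1$ divides $\beta$. The remainder of $\theta^{i-1}$ has coefficients between $0$ and $(2\sqrt R)^{i-1}$, so
$$|\beta|\le4hR\,(2\sqrt R)^{4h-1}<Q_1.$$
Hence $\alpha=\beta=0$, and $\theta^2-\theta-R$ divides $f$ in $\mathbb Z[\theta]$. If $f$ were nonzero, its lowest nonzero coefficient would be a multiple of $R$, which is impossible. $\square$

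Our parts form $B$ blocks of $b$ parts each:
$$a_{ij}:=2^jR^2Q_i-M^iQ_{i+1},\qquad1\le i\le B,\quad0\le j<b.$$
They satisfy $2^{j-1}R^2Q_i\le a_{ij}\le R^3Q_i$. For a vector $y=(y_{ij})$ of multiplicities, let $\Gamma y\in\mathbb Z^{3B}$ list the numbers
$$c_i:=\sum_jy_{ij},\qquad v_i:=\sum_j2^jy_{ij},\qquad w_i:=3\sum_j4^jy_{ij}.$$
For $y=\mathbf 1$ these equal $b$, $2^b-1$, $4^b-1$. Note that
$$a^Ty=\sum_i\big(R^2Q_iv_i-M^iQ_{i+1}c_i\big). \tag{5}$$
The *cost* of $y$ is the vector $(c_1,\dots,c_B,\sum_iw_i)$. Costs are compared lexicographically.

**Lemma 4.2.** Let $\bar y$ be $0$, or $\mathbf 1$, or $Ke_{ij}$ for an integer $1\le K\le Q_i/R^4$. Then $\bar y$ is the unique vector of least cost among the nonnegative integer vectors $y$ with $a^Ty=a^T\bar y$.

**Proof.** Let $y$ be such a vector, of cost at most that of $\bar y$. The case $\bar y=0$ is clear.

Let $\bar y=\mathbf 1$. If $c_l=b$ for all $l<i$, then $c_i\le b<M$. Reducing (5) modulo $M^{i+1}$, which divides $R^2$, gives $c_i\equiv b\pmod M$. By induction, $c_i=b$ for all $i$. Then $0\le v_i<R$, and Lemma 4.1 gives $v_i=2^b-1$. By the carrying principle, $y=\mathbf 1$.

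Let $\bar y=Ke_{ij}$. Then $c_l=0$ for $l<i$, and $c_i\le K$. Let $U_i:=0$ and $U_{i+1}:=1$, and continue this sequence by the recurrence defining $Q$. For $l>i$ we have
$$Q_l\equiv U_lQ_{i+1}\pmod{Q_i},\qquad1\le U_l\le Q_l/Q_i,\qquad U_{l+1}\le(B+2)RU_l.$$
Hence $a_{lk}\equiv u_{lk}Q_{i+1}\pmod{Q_i}$, where $u_{lk}:=2^kR^2U_l-M^lU_{l+1}$ satisfies $0<u_{lk}\le2a_{lk}/Q_i$.

Reduce $a^Ty=Ka_{ij}$ modulo $Q_i$ and cancel $Q_{i+1}$. This shows that $Q_i$ divides
$$M^i(K-c_i)+\sum_{l>i}\sum_ku_{lk}y_{lk}.$$
This number is nonnegative and at most $3KR^3<Q_i$, so it is zero. Thus $y$ uses only block $i$, with $c_i=K$ and, by (5), $v_i=2^jK$. The last coordinate of the cost now gives $\sum_k(2^k-2^j)^2y_{ik}\le0$, so $y=\bar y$. $\square$

Put $k_i:=\lfloor\log\min(Q_i/R^5,\ RQ_B/Q_i)\rfloor$, so that $k_i\ge b$. By (4), up to an absolute additive constant, $k_i/b$ equals $2h+i/2$, $4h-i/2$ and $6h-i$ on the first, second and last third of the blocks, respectively. Therefore
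$$\sum_{i=1}^B k_i=(5h^2+5h^2+2h^2+O(h))\,b. \tag{6}$$

**Lemma 4.3.** There are integers $0\le t_i<b^3$ such that the numbers $K_{ij}:=2^{k_i}+t_ib+j$ satisfy
$$\log\operatorname{lcm}(K_{ij})\ge(12h^2-O(h))\,b^2,$$
with an absolute implied constant.

**Proof.** The product of $H$ consecutive positive integers divides $(H-1)!$ times their least common multiple. Indeed, for each prime, deleting a term of largest valuation leaves a product whose valuation is at most that of $(H-1)!$.

Choose $t_1,t_2,\dots$ in turn. Let $L$ be the least common multiple of the numbers already chosen, so that $\log L\le b^3$. Appending all $b^4$ integers starting at $2^{k_i}$ would increase $\log L$ by at least $b^4(k_i-4\log b)-b^3$. The increase is subadditive in the set appended. So one of the $b^3$ intervals of length $b$ gives an increase of at least $b(k_i-4\log b)-1$. Now use (6). $\square$

Since $K_{ij}\le2^{k_i+1}\le Q_i/R^4$, Lemma 4.2 applies to every vector in $\mathcal Y:=\{0\}\cup\{K_{ij}e_{ij}\}$. Let $Y$ be the random vector which equals $K_{ij}e_{ij}$ with probability $1/K_{ij}$, and is $0$ otherwise. Then
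$$\mathbb EY=\mathbf 1,\qquad\Pr[Y\ne0]\le Bb\,2^{-b}.$$

We turn to the auxiliary system. A system together with an integer matrix $\Phi$ *selects from* a set $S$ if $\Phi(z-z^0)\in S$ for every solution $z\ne z^0$. It *lifts* a random vector $U$ if $U=\Phi(z-z^0)$ for some random solution $z$ with mean $z^0$.

The auxiliary systems below have no zero columns. To such a system, of size $\sigma$, we can add an integer equation $g^T(y-y^0)=f^T(z-z^0)$ in new variables $y$ with center $y^0$, where $g\ge0$. Adding $\|f\|_\infty$ times the sum of the old equations makes its coefficients nonnegative. Each such equation increases the size by at most
$$\sigma+\log(g^Ty^0+2\|f\|_\infty+1). \tag{7}$$

**Lemma 4.4.** Let $S\subset\mathbb Z^d\setminus\{0\}$ have entries of absolute value less than $2^L$. Suppose that $S$ is the set of outputs, in binary, of a Boolean circuit with $C\ge dL$ inputs and gates. Then there are a system of size $O(C)$ and a matrix $\Phi$, with entries of absolute value at most $2^L$, which select from $S$ and lift every $S$-valued random vector of mean zero.

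**Proof.** Give the circuit further inputs $\alpha_{ki},\beta_{ki}$ for $1\le k\le d$ and $0\le i\le L$. Make it accept exactly when its $k$th output is $\sum_i2^i(\alpha_{ki}-\beta_{ki})$ for every $k$. This takes $O(C)$ AND and NOT gates.

Represent each wire by a switch (1), whose *state* is 1 if it is on and 0 if it is off. Let $\mu$ be the state of the accepting wire. Using auxiliary switches, impose the following relations between states:

- for an input $\omega$, the relation $\omega+\bar\omega=\mu$;
- for a gate $\omega'=\neg\omega$, the relation $\omega+\omega'=\mu$;
- for a gate $\omega=\omega_1\wedge\omega_2$, the relations $\omega+\eta_1=\omega_1$, $\omega+\eta_2=\omega_2$ and $\eta_1+\eta_2=\eta_3$.

If $\mu=0$, all switches are off. If $\mu=1$, the relations describe exactly the accepting computations.

Next add variables $o_{ki},o'_{ki}$ with $o_{ki}+o'_{ki}=2$, impose $o_{ki}-1=\alpha_{ki}-\beta_{ki}$, and put
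$$\Phi(z-z^0)_k:=\sum_i2^i(o_{ki}-1).$$

Each relation involving states is equivalent to the same relation modulo 3, and the state of a switch is congruent to $1-u_1$. So each relation becomes a congruence in at most three variables with values in $\{0,1,2,3\}$. Write it with coefficients in $\{0,1,2\}$, and turn it into an equation by adding three times a new variable, with right-hand side 18, 19 or 20.

The resulting system has size $O(C)$. As its center we take the unique solution with $\mu=0$, at which every $o_{ki}=1$. It selects from $S$.

Now let $U\in S$ have mean zero. Expand each $U_k$ in binary with digits in $\{-1,0,1\}$, as follows. If the current number is even, take the digit 0. If it is odd, take $\pm1$ with equal probabilities. Subtract the digit and halve. After $L$ steps the number lies in $\{-1,0,1\}$, and we take it as the last digit. The first $L$ digits have mean zero, hence so has the last.

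Choose an accepting computation with these digits. For each switch that is on, choose one of its three solutions uniformly at random. The switch variables and the $o_{ki}$ then have mean 1. All other variables are affine functions of these, so the mean is $z^0$. $\square$

Applied directly to $\Gamma(\mathcal Y-\mathbf 1)$, this lemma would give too large a system. We reduce the size by using the fact that the numbers involved have few nonzero signed digits.

**Lemma 4.5.** For fixed $h$, there are a system of size $o(b)$ and a matrix $\Psi$ which select from $\Gamma(\mathcal Y-\mathbf 1)$ and lift $\Gamma(Y-\mathbf 1)$. Each column of $\Psi$ has at most one nonzero entry, and the entries in the rows of block $i$ have absolute value at most $2^{k_i+2b}$.

**Proof.** Implied constants in this proof may depend on $h$. For each of the three rows of $\Gamma$ in block $i$, introduce a *register* consisting of variables $r_p^+,r_p^-$ for $0\le p\le(k_i+2b)/\tau$. Its value is $\sum_p2^{\tau p}(r_p^+-r_p^-)$.

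Let $r\in\mathbb Z^N_+$, where $N=\Theta(\tau)$, collect all these variables, and let $\Psi r$ list the values of the registers. Put $G:=M^2$ and $r^0:=(G-1)\mathbf 1$, so that $\Psi r^0=0$.

Given $y\in\mathcal Y$, fill each register as follows, starting from zero.

1. The formulas for $K_{ij}$ and $\Gamma\mathbf 1$ express the corresponding entry of $\Gamma y-\Gamma\mathbf 1$ as a sum of at most four terms $\pm c2^e$, with $0\le c\le3b^4$ and $0\le e\le k_i+2b$. For each term, add $c2^{e\bmod\tau}$ to $r^\pm_{\lfloor e/\tau\rfloor}$.
2. Optionally, for one $p$ and one sign, add $2^\tau$ to $r_p^\pm$ and $1$ to $r_{p+1}^\mp$.
3. Optionally, for one $p$, add $2^\tau$ to both $r_p^+$ and $r_p^-$.

Let $\mathcal R$ be the set of all vectors so obtained. Each satisfies $\Psi r=\Gamma(y-\mathbf 1)$ and has at most $s:=24B$ nonzero entries.

We claim that for $y=Y$ the options can be randomized so that $\mathbb Er=r^0$. Consider one register after step 1. As $\tau$ divides $b$, the expected sum of its entries is at most $b+6b^42^\tau\Pr[Y\ne0]\le2b$. The numbers $\delta_p:=\mathbb E(r_p^+-r_p^-)$ satisfy $\sum2^{\tau p}\delta_p=0$. Hence
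$$\delta=\sum_p\gamma_p(2^\tau e_p-e_{p+1}),\qquad\text{where}\quad(2^\tau-1)\sum_p|\gamma_p|\le\sum_p|\delta_p|\le2b.$$
Perform step 2 at $p$ with probability $|\gamma_p|$, using the sign opposite to that of $\gamma_p$. This adds at most $3b$ to the expected sum, and leaves $\mathbb Er_p^+=\mathbb Er_p^-\le5b<G-1$. Then perform step 3 at $p$ with probability $(G-1-\mathbb Er_p^+)2^{-\tau}$. In both steps the probabilities sum to less than 1, which proves the claim.

Now number the coordinates of $r$ from $0$ to $N-1$. Let $\Lambda r$ list the moments $\sum_pp^kr_p$ for $0\le k\le2s$, together with $\sum_pG^pr_p$. Each $r\in\mathcal R\cup\{r^0\}$ is the only nonnegative integer vector with its value of $\Lambda r$. For $r^0$ this is the carrying principle. For $r\in\mathcal R$, the polynomial $\prod_{p\in\operatorname{supp}r}(\theta-p)^2$ shows that a nonnegative vector with the same moments is supported in $\operatorname{supp}r$. By Vandermonde's determinant it equals $r$.

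Since $N>s$, we have $r^0\notin\mathcal R$, so the set $S:=\Lambda(\mathcal R-r^0)$ does not contain 0. A member of $S$ is specified by $O(\log b)$ bits, naming $y$ and the options, and its entries have $O(\tau\log b)$ bits. They are computed by arithmetic on indices, followed by $O(1)$ shifts, additions, and multiplications by $O(\log b)$-bit numbers. Sending unused names to a fixed member, we obtain a circuit of size $\tau(\log b)^{O(1)}$ with output set $S$.

Apply Lemma 4.4 to $S$ and add the $2s+2$ equations $\Lambda(r-r^0)=\Phi(z-z^0)$. By (7), the size is $\tau(\log b)^{O(1)}=o(b)$. If $z=z^0$ then $r=r^0$, and otherwise $r\in\mathcal R$. So $\Psi$, extended by zero columns, selects as required. Lifting the mean-zero vector $\Lambda(r-r^0)$ given by the claim proves the lifting property. $\square$

We can now prove the main result.

**Theorem 1.1.** As $n\to\infty$, we have $\kappa(n)=n^{(1/3+o(1))\log n}$.

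**Proof.** The upper bound is Proposition 3.5.

For the lower bound, let $z$ denote all variables of the system in Lemma 4.5. By (5), $a^T=g^T\Gamma$ for an integer vector $g$ whose entries in block $i$ have absolute value at most $R^2Q_i$. Add the variables $y$, with center $\mathbf 1$, and the single equation
$$a^T(y-\mathbf 1)=g^T\Psi(z-z^0).$$
The coefficients on the right have absolute value at most $\max_iR^2Q_i2^{k_i+2b}\le R^5Q_B$, and $a^T\mathbf 1\le BbR^3Q_B$. By (4) and (7), the new system has size at most $(6h+O(1))b$, with an absolute implied constant.

Its center $(z^0,\mathbf 1)$ has a certificate. Indeed, if $z$ lifts $\Gamma(Y-\mathbf 1)$, then $(z,Y)$ is a random solution whose mean is the center and which never equals the center.

Suppose that $k$ solutions $(z^\nu,y^\nu)$, different from the center, sum to $k(z^0,\mathbf 1)$. If $z^\nu=z^0$, put $\bar y^\nu:=\mathbf 1$. Otherwise choose $\bar y^\nu\in\mathcal Y$ with $\Gamma(\bar y^\nu-\mathbf 1)=\Psi(z^\nu-z^0)$. Then
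$$a^Ty^\nu=a^T\bar y^\nu\quad\text{for all }\nu,\qquad\sum_\nu\Gamma y^\nu=k\,\Gamma\mathbf 1=\sum_\nu\Gamma\bar y^\nu.$$
The cost is a linear function of $\Gamma y$, so the two families have the same total cost. By Lemma 4.2, $y^\nu=\bar y^\nu$ for all $\nu$. None of the solutions is the center, so every $y^\nu$ lies in $\mathcal Y$. The equation $\sum_\nu y^\nu=k\mathbf 1$ now shows that every $K_{ij}$ divides $k$.

In particular, the center is not a midpoint. By Lemmas 2.1 and 4.3, there is an absolute constant $C$ such that, for all large squares $b$,
$$\log\kappa(n)\ge(12h^2-Ch)\,b^2\qquad\text{whenever}\quad\log n\ge(6h+C)\,b.$$
Taking the largest admissible square $b$ gives
$$\liminf_{n\to\infty}\frac{\log\kappa(n)}{\log^2n}\ge\frac{12h^2-Ch}{(6h+C)^2}.$$
The right-hand side tends to $1/3$ as $h\to\infty$. $\square$

## 5. Remarks

First, Theorem 1.1 restricts the form of the characterization sought in [6]. The criterion for two copies cannot be extended to a characterization of vertices by allowing polynomially many copies. Combinatorial characterizations of other kinds are not excluded. There is no conflict with the algorithm of [6], since a denominator of the required size has only $O(\log^2n)$ binary digits.

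Second, the toric ideal of the configuration $T_n$ needs generators of degree at least $n^{(1/3-o(1))\log n}$. Indeed, let $X$ be the variable of a non-extreme partition $x$. Some nonzero binomial of the ideal has the term $X^{\kappa(x)}$. Every binomial generating set therefore contains a binomial with a term $X^k$, and any such $k$ is at least $\kappa(x)$.

Third, the upper bounds on $\xi$ and $\kappa$ also hold for the restricted partition polytopes of [6], because a certificate of $x$ uses only parts of $x$.

Finally, Theorem 1.2 places the first occurrence of index $r$ between $2^r-1$ and $28(r+1)2^r$. The values $4,15,36,80$ computed in [9] are close to $r2^{r-1}$. We leave open whether the factor $r$ is necessary.

## References

[1] P. Erdős, R.L. Graham, On a linear diophantine problem of Frobenius, Acta Arith. 21 (1972) 399–408.

[2] D. Gale, The law of supply and demand, Math. Scand. 3 (1955) 155–169.

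[3] D. Gale, Neighborly and cyclic polytopes, in: Convexity, Proc. Sympos. Pure Math., vol. 7, Amer. Math. Soc., 1963, pp. 225–232.

[4] R.E. Gomory, Some polyhedra related to combinatorial problems, Linear Algebra Appl. 2 (1969) 451–558.

[5] G.B. Mathews, On the partition of numbers, Proc. London Math. Soc. 28 (1897) 486–490.

[6] S. Onn, V.A. Shlyk, Some efficiently solvable problems over integer partition polytopes, Discrete Appl. Math. 180 (2015) 135–140.

[7] V.A. Shlyk, Polyhedral approach to integer partitions, J. Combin. Math. Combin. Comput. 89 (2014) 113–128.

[8] V.A. Shlyk, Number of vertices of the polytope of integer partitions and factorization of the partitioned number, Exp. Math. 32 (2023) 457–466.

[9] V.A. Shlyk, On the vertex growth rate of integer partition polytopes and their non-vertex structure, arXiv:2611.24835, 2026.

[10] A.D. Taylor, W.S. Zwicker, Simple Games: Desirability Relations, Trading, Pseudoweightings, Princeton University Press, 1999.
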